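# A short analysis of deterministic pivoting for ranking and clustering problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Zuylen and Williamson gave deterministic pivoting algorithms for weighted ranking and clustering, their constrained versions, rank aggregation, consensus clustering and hierarchical clustering. Their analysis treats ranking and clustering separately, and it imports the inequalities behind the ratios 5/2, 3/2 and 4/3 from earlier papers.

We give a short, self-contained proof of their pivoting theorems and of the resulting approximation ratios. We organize the analysis by forbidden patterns instead of by triples of vertices. Ranking and clustering then have the same proof, and the condition to be checked becomes a sum of three terms, each depending on one pair. The ratio 4/3 follows by completing one square, and it extends to partial rankings and partial clusterings.

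*Key words:* rank aggregation; feedback arc set; correlation clustering; consensus clustering; derandomization

## 1. Introduction.

This note concerns the task of ordering or partitioning a set $V$ of $n$ vertices when each pair of vertices has a preference about the outcome. The preferences may contradict one another, and the smallest contradictions involve three vertices. We use these contradictions to describe both tasks in one language.

Every pair has two complementary *literals* $\ell,\bar\ell$. In ranking they are $u\prec v$ and $v\prec u$. In clustering they are $uv^+$ (together) and $uv^-$ (apart). A *conflict* is a set of literals on three distinct vertices of the form
$$\{u\prec v,\ v\prec k,\ k\prec u\}\qquad\text{or}\qquad\{uv^+,\ vk^+,\ ku^-\}.$$
A *solution*, meaning a linear order or a partition, contains one literal of each pair and no conflict. Given weights $w(\ell)\ge0$, we seek a solution of least total weight. In the notation of [12], $w(u\prec v)=w_{(v,u)}$ and $w(uv^\pm)=w^\mp_{uv}$.

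For a literal $\ell$ we write
$$a=w(\ell),\qquad b=w(\bar\ell),\qquad s=a+b.$$
Within a conflict $\{\ell_1,\ell_2,\ell_3\}$, a subscript $i$ refers to $\ell_i$. The weights satisfy the *probability constraints* if $s=1$ for every pair. They satisfy the *triangle inequality* if $b_1\le a_2+a_3$ for every conflict, however it is numbered. A *constrained* instance also specifies a set $P$ of literals that the solution must contain. We assume that such a solution exists.

In *aggregation* the weights come from $N$ inputs, which are of one of two kinds.

- A partial ranking is an ordered partition of $V$. It asserts $u\prec v$ when the block of $u$ precedes that of $v$. We call all its blocks *open*.
- A partial clustering is a partition whose blocks are marked final or open. It asserts $uv^-$ between blocks and $uv^+$ inside final blocks.

An input is *full* if it asserts a literal of every pair. The weight $w(\ell)$ is the fraction of inputs that assert $\bar\ell$. An input that asserts one literal of a conflict also asserts the complement of another, so these weights satisfy the triangle inequality.

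In *$M$-level hierarchical clustering* we are given integers $D_{uv}\in\{0,\dots,M\}$. We seek partitions $\mathcal C_1,\dots,\mathcal C_M$, each refining the next, that minimize $\sum|D_{uv}-\delta_{uv}|$, where $\delta_{uv}$ counts the levels separating $u$ and $v$. The constrained version imposes lower and upper bounds on each $\delta_{uv}$.

### 1.1 Related work.

Randomized pivoting is due to Ailon, Charikar and Newman [4], who obtained the ratio 5/2 under probability constraints and 4/3 for full aggregation. Their LP bounds rest on multivariate polynomial inequalities, which were first supported numerically and then proved in a separate report [5]. Ailon [2] obtained 3/2 for ranking with the triangle inequality. Ailon and Charikar [3] obtained $M+2$ for hierarchical clustering.

Van Zuylen and Williamson [12] achieved these ratios deterministically and also handled constraints. For 5/2, 3/2 and 4/3 they invoke four lemmas of [4] and the proof of a theorem of [2].

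Chawla et al. [8] give the closest later analysis. They derandomize by tracking budget minus cost, as we do, and they check triples of vertices by cases. They also obtain 3/2 for clustering when both assumptions on the weights hold, with a computer-assisted proof.

For unweighted constrained clustering, Adriaens [1] gives a different, randomized proof of the ratio 3. Cao and Xu [7] give a short deterministic one, which also averages over centers. Better ratios for particular problems [6, 7, 8, 10] and faster algorithms [9, 11] are known through longer arguments.

### 1.2 Our results.

The main result of [12] is a pivoting theorem together with the guarantees derived from it. We recover the pivoting theorem, with its pivot rule and running time, in Section 2. The guarantees are as follows.

**Theorem 1.1.** *There are deterministic polynomial-time algorithms with the following approximation ratios. Parts (a)–(f) hold for both ranking and clustering.*

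| | Problem | Ratio |
|---|---|---|
| (a) | Triangle inequality, combinatorially in $O(n^3)$ time | $2$ |
| (b) | Aggregation, combinatorially in $O(n^3+Nn^2)$ time | $8/5$ |
| (c) | Constrained, with probability constraints or with triangle inequality | $3$ or $2$, respectively |
| (d) | Aggregation | $4/3$ |
| (e) | Triangle inequality | $3/2$ |
| (f) | Probability constraints | $5/2$ |
| (g) | Hierarchical clustering, constrained or not | $M+2$ |

The term $Nn^2$ in (b) is the time already spent tabulating the weights.

The algorithms and the idea of averaging over pivots come from [2, 4, 12]. Our contribution is to index the average by *conflicts*. One argument then covers ranking and clustering, with integral or fractional rounding. More importantly, a conflict's contribution separates into three one-pair terms after division by a product of probabilities; see (2) below. This replaces the imported polynomial inequalities by a few lines each. Only for 5/2 must conflicts be combined, and there Schur's inequality suffices.

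Section 2 contains the pivoting theorem and parts (a) and (b). Section 3 proves (c), Section 4 proves (d)–(f), and Section 5 proves (g). The only outside result we use is that linear programs can be solved in polynomial time.

Part (d) is proved in [12] only for full inputs, and we know of no earlier proof for general partial inputs. Part (e) includes a proof by hand of the ratio 3/2 in [8]. We neither use nor reprove the separate procedure in [12, Lemmas 4.3 and 4.4] for repairing infeasible solutions.

## 2. A single algorithm for ranking and clustering.

Give each literal a real *gain* $g(\ell)$. Usually $g=\alpha c-w$, where $c\ge0$ is a *budget* shared by the two literals of a pair. A solution of nonnegative total gain then costs at most $\alpha$ times the total budget. Also give each pair a probability distribution, so that $p(\ell)+p(\bar\ell)=1$.

Take $U\subseteq V$ and a pivot $k\in U$, and choose a literal on every pair of $U$ that contains $k$. Whenever two chosen literals lie in a common conflict, they *force* the complement of its third literal.

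- In ranking, this puts every predecessor of $k$ before every successor. The *remaining sets* are the predecessors and the successors.
- In clustering, this makes $k$ and the vertices joined to it into a cluster. The *remaining set* is the rest of $U$.

In both cases the unsettled pairs are exactly those inside a remaining set. Let $F_k(U)$ be the expected total gain of the forced literals when the literals at $k$ are drawn independently from $p$.

> **Pivot**$(U)$
>
> 1. If $|U|\le1$, stop. Otherwise take any $k\in U$ with $F_k(U)\ge0$.
> 2. Fix the literals at $k$ one at a time. Each time, take a literal of positive probability that does not lower the conditional expected gain of the chosen and forced literals.
> 3. Adopt the chosen and forced literals, and recurse on the remaining sets.

For a conflict $t=\{\ell_1,\ell_2,\ell_3\}$, put
$$\Phi(t)=p_2p_3\,g(\bar\ell_1)+p_1p_3\,g(\bar\ell_2)+p_1p_2\,g(\bar\ell_3).$$

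**Theorem 2.1.** *Suppose that*

*(i) $p(\ell)g(\ell)+p(\bar\ell)g(\bar\ell)\ge0$ for every pair, and*

*(ii) for any three vertices, the sum of $\Phi(t)$ over the conflicts on them is nonnegative.*

*Then Step 1 is always possible, and Pivot$(V)$ returns a solution of nonnegative gain.*

*Proof.* The three terms of $\Phi(t)$ are the contributions of $t$ to $F_k(U)$ for its three vertices $k$. Hence
$$\sum_{k\in U}F_k(U)=\sum_{t\text{ inside }U}\Phi(t)\ge0,\tag{1}$$
and a suitable pivot exists. By (i), the chosen literals also have nonnegative expected gain. Step 2 keeps the combined expectation nonnegative, so each call adopts literals of nonnegative total gain. Every pair is settled in exactly one call. □

**Lemma 2.1.** *Given (i), condition (ii) holds if every conflict with $p_1p_2p_3>0$ satisfies*
$$\frac{g(\bar\ell_1)}{p_1}+\frac{g(\bar\ell_2)}{p_2}+\frac{g(\bar\ell_3)}{p_3}\ \ge\ 0.\tag{2}$$

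*Proof.* The left side is $\Phi(t)/(p_1p_2p_3)$. If instead, say, $p_1=0$, then $\Phi(t)=p_2p_3\,g(\bar\ell_1)$, and (i) gives $g(\bar\ell_1)\ge0$. □

**Lemma 2.2.** *Pivot takes $O(n^3)$ arithmetic operations.*

*Proof.* Compute all $F_k(V)$ at the start. When a pair is settled, scan the $O(n)$ conflicts on it and subtract the contributions of those not yet removed. Step 2 treats each pair at most once, and comparing its two literals involves $O(n)$ terms. □

**Corollary 2.1** ([12, Theorems 2.1 and 3.1]). *Let $A$ contain one literal of each pair. Suppose that $w\le\alpha c$ on $A$, and that $\sum b_i\le\alpha\sum c_i$ for every conflict contained in $A$. Always choose the literals at the pivot from $A$. Pick the pivot that minimizes the ratio of total weight to total budget over the forced literals outside $A$, with $0/0=0$. Then the cost is at most $\alpha$ times the total budget.*

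*Proof.* Let $p$ be the indicator of $A$. Put $g=0$ on $A$ and $g=\alpha c-w$ elsewhere, so that $g\le\alpha c-w$ throughout. Conditions (i) and (2) hold, and $F_k(U)\ge0$ says exactly that the ratio for $k$ is at most $\alpha$. □

**Remark 2.1.** If the literals in Step 2 are left random, the same proof gives nonnegative expected gain. By (1), the pivot may also be uniformly random. For $g=\alpha c-w$, conditions (i) and (ii) are the hypotheses of [12, Theorems 5.1–5.4], and $F_k(U)\ge0$ says that the ratio minimized there is at most $\alpha$. Those theorems therefore follow as well.

### 2.1 Triangle inequality and aggregation.

Let $A$ contain a cheaper literal of each pair, let $p$ be the indicator of $A$, and let $c=\min(a,b)$. The total budget is at most the optimum.

*Proof of Theorem 1.1(a).* Adding the three triangle inequalities of a conflict gives
$$\sum_i(2a_i-b_i)\ge0.\tag{3}$$
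Since $c=a$ on $A$, Corollary 2.1 applies with $\alpha=2$. □

For aggregation we follow [4, 12] and return the better of two solutions. The second is a deterministic form of Ailon's RepeatChoice [2], which was adapted to clustering in [12]. For each pair put $\rho=2ab/s$, with $\rho=0$ if $s=0$. Note that $\rho\le2\min(a,b)$.

**Lemma 2.3.** *In aggregation, a solution of cost at most $\sum\rho$ can be found in $O(Nn^2)$ time.*

*Proof.* Use the gain $\rho-w$. Averaged over the inputs, the gain asserted on a pair is
$$b(\rho-a)+a(\rho-b)=0.$$
Consider the current set $U$. If no input asserts anything inside $U$, all weights there vanish and we finish arbitrarily. Otherwise, since inputs that assert nothing have gain zero, some input asserts a nonempty set of literals inside $U$ with nonnegative total gain. Adopt these literals and recurse on the intersections of $U$ with that input's open blocks.

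For each input and vertex, maintain the asserted gain of the unsettled pairs at that vertex. Settling a pair costs $O(N)$, and each of the $O(n)$ selections costs $O(Nn)$. □

Now run Pivot with
$$g=\alpha c-\gamma w-(1-\gamma)\rho,\qquad 0\le\gamma\le1.\tag{4}$$
If the output has nonnegative gain, then a convex combination of its cost and the cost in Lemma 2.3 is at most $\alpha\sum c$. So is the smaller of the two costs.

*Proof of Theorem 1.1(b).* Take $\alpha=\frac85$ and $\gamma=\frac25$. For $\ell\in A$ we have $g(\ell)=\frac35(2a-\rho)\ge0$, which is (i). The inequality $(2a-b)^2\ge0$ rearranges to $\rho\le(8a+2b)/9$. Therefore
$$g(\bar\ell)=\tfrac85a-\tfrac25b-\tfrac35\rho\ \ge\ \tfrac8{15}(2a-b),$$
and (2) follows from (3). □

### 2.2 Threshold rounding of a linear program.

From now on, $x$ is an optimal solution of the relaxation
$$\min\sum_\ell w(\ell)x(\ell)\quad\text{s.t.}\quad x\ge0,\quad x(\ell)+x(\bar\ell)=1,\quad \sum_{\ell\in t}x(\ell)\le2\ \text{ for all conflicts }t.\tag{LP}$$
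For a literal $\ell$, write $x=x(\ell)$ and $y=1-x$, and use the budget $c=xa+yb$. The total budget is the LP value, and every conflict satisfies $y_1+y_2+y_3\ge1$.

The triangle inequality says that $s_i\le a_1+a_2+a_3$ for each $i$. It will enter only through the immediate consequence
$$\sum_i(2a_i-\lambda_is_i)\ge0\qquad\text{whenever all }\lambda_i\ge0\text{ and }\sum_i\lambda_i\le2.\tag{5}$$

**Theorem 2.2.** *Let $A$ contain one literal with $x\ge\frac12$ from each pair, let $p$ be its indicator, and let $g=\alpha c-w$. Then Pivot has ratio $\alpha=3$ under probability constraints and ratio $\alpha=2$ under the triangle inequality.*

*Proof.* For $\ell\in A$ we have $2c\ge a$, which gives (i). Now consider a conflict contained in $A$.

Under probability constraints, $c\ge ys=y$ and $b\le1$. Thus $g(\bar\ell)\ge3y-1$, and summing gives (2).

Under the triangle inequality,
$$g(\bar\ell)=2xa-(1-2y)b\ \ge\ a-(1-2y)s.$$
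So (2) follows from (5) with $\lambda_i=2-4y_i$. □

## 3. Problems with constraints.

Add the equations $x(\ell)=1$ for $\ell\in P$ to (LP). Find a solution $\sigma$ containing $P$, either by topological sorting or by taking the connected components of the required joins. As in [12], only the ties in the definition of $A$ need attention: when $x=\frac12$, take the literal that lies in $\sigma$.

**Lemma 3.1.** *With this choice of $A$, Pivot never adopts the complement of a required literal.*

*Proof.* Since $P\subseteq A$, the complement of $\ell_1\in P$ can be adopted only if it is forced by some $\ell_2,\ell_3\in A$. Then $x_1=1$ and $x_1+x_2+x_3\le2$ give $x_2=x_3=\frac12$. The whole conflict would lie in $\sigma$, which is impossible. □

The proof of Theorem 2.2 is unchanged by the added equations, so Theorem 1.1(c) follows.

## 4. Better ratios by fractional rounding.

We return to unconstrained instances and allow fractional $p$.

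### 4.1 Rank aggregation and consensus clustering.

*Proof of Theorem 1.1(d).* Take $p=x$, and use (4) with $\alpha=\frac43$ and $\gamma=\frac23$. The left side of (i) is $(2c-\rho)/3$, which is nonnegative because $c\ge\min(a,b)$. For $s>0$,
$$\tfrac32\,g(\bar\ell)=2xa+2yb-b-\frac{ab}{s}=2x(a-b)+\frac{b^2}{s}=x(2a-xs)+\frac{(b-xs)^2}{s}.$$
Hence, whenever $p>0$,
$$g(\bar\ell)/p\ \ge\ \tfrac23(2a-xs).$$
This also holds for $s=0$, when both sides vanish. Now (2) follows from (5) with $\lambda_i=x_i$. □

### 4.2 Weights with the triangle inequality.

Let $h(z)$ be $\frac32z-\frac14$ truncated to $[0,1]$. Rounding through such a function is Ailon's idea, and to our recollection this is the function in the journal version of [2].

*Proof of Theorem 1.1(e).* Take $g=\frac32c-w$ and $p=h(x)$. This is a distribution because $h(z)+h(1-z)=1$. Since $h(z)\le\frac32z$, condition (i) holds.

Consider a literal with $p>0$, so that $y<\frac56$, and put $d=\min(\frac14,\frac32y)$. Then $1-p=h(y)=\frac32y-d$, and consequently $\frac32x=\frac12+p-d\ge p+d$. With $\varphi=d/p$, this gives
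$$\frac{g(\bar\ell)}p\ \ge\ \frac{(p+d)a-(p-d)b}{p}=2a-(1-\varphi)s.$$
We apply (5) with $\lambda_i=\max(0,1-\varphi_i)\le1$. These numbers sum to at most 2 provided that $\varphi_1+\varphi_2+\varphi_3\ge1$, which we now check.

If $y\le\frac16$, then $\varphi=\frac32y$. Otherwise $\varphi=\frac1{4p}\ge1-p=\frac32y-\frac14$. So if some $y_i\le\frac16$, then
$$\sum\varphi_i\ \ge\ \tfrac32\sum y_i-\tfrac12\ \ge\ 1.$$
If no $y_i\le\frac16$, then $4p_i=5-6y_i$ for each $i$. These three numbers sum to at most 9, so their reciprocals $\varphi_i$ sum to at least 1 by the Cauchy–Schwarz inequality. □

### 4.3 Weights with probability constraints.

*Proof of Theorem 1.1(f).* Take $p=x$ and $g=\frac52c-w$. Condition (i) is clear, so fix three vertices and consider the sum in (ii). It is linear in $w$, so we may assume that each pair has weights 0 and 1. It is continuous in $x$, and the all-$\frac12$ point is feasible, so we may also assume $0<x<1$.

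Write $r=y/x$. Then
$$\frac{g(\bar\ell)}{p}=\begin{cases}\frac52&\text{if }w(\ell)=1,\\[2pt] \frac32r-1&\text{if }w(\ell)=0.\end{cases}$$
Any conflict containing a literal of weight 1 therefore satisfies (2).

It remains to treat the case in which the three literals of weight 0 form a conflict $\{\ell_1,\ell_2,\ell_3\}$. Divide the sum in (ii) by $x_1x_2x_3$. This conflict contributes $\frac32(r_1+r_2+r_3-2)$, so we may assume $r_1+r_2+r_3<2$.

In ranking, the other conflict is $\{\bar\ell_1,\bar\ell_2,\bar\ell_3\}$, and it contributes $\frac{15}2r_1r_2r_3$. In clustering, let $\ell_3$ be the separating literal. The other conflicts are $\{\bar\ell_1,\ell_2,\bar\ell_3\}$ and $\{\ell_1,\bar\ell_2,\bar\ell_3\}$, and they contribute at least
$$4r_3(r_1+r_2)\ \ge\ 2r_3(r_1+r_2)^2\ \ge\ 8r_1r_2r_3.$$
In both cases the total is at least $\frac32(r_1+r_2+r_3+4r_1r_2r_3-2)$. This is nonnegative by the following form of Schur's inequality. □

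**Claim 4.1.** *If $0<y_i<1$, $\sum y_i\ge1$ and $r_i=y_i/(1-y_i)$, then $r_1+r_2+r_3+4r_1r_2r_3\ge2$.*

*Proof.* The left side increases with each $y_i$, so scale down until $\sum y_i=1$. Order the values so that $y_1\ge y_2\ge y_3$. The difference of the two sides, multiplied by $(y_1+y_2)(y_2+y_3)(y_3+y_1)$, equals
$$(y_1-y_2)^2(y_1+y_2-y_3)+y_3(y_1-y_3)(y_2-y_3)\ \ge\ 0.\qquad\square$$

## 5. Clustering on several levels.

We use the top-down algorithm and the relaxation of [12], and shorten the estimate given there. Because Theorem 2.1 allows arbitrary gains, no further pivoting theorem is needed.

At level $m$, let $w^m(uv^-)$ be 1 if $D_{uv}<m$ and 0 otherwise, and let $w^m(uv^+)=1-w^m(uv^-)$. The objective is then the sum of the costs of the $M$ levels. A lower bound on $\delta_{uv}$ requires $uv^-$ at all levels up to that bound. An upper bound requires $uv^+$ at all levels above it.

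Take one copy of the constrained LP for each level and add their objectives. Link the copies by $x^m(uv^-)\le x^{m-1}(uv^-)$. From an optimal solution, form $c^m$ and $A^m$ as in Sections 2.2 and 3.

*Proof of Theorem 1.1(g).* Put $\alpha=M+2$ and $\mathcal C_{M+1}=\{V\}$. For $m=M,\dots,1$, obtain $\mathcal C_m$ by running Pivot on each cluster of $\mathcal C_{m+1}$. Let $p$ be the indicator of $A^m$, and let
$$g(uv^+)=\alpha c^m_{uv}-w^m(uv^+),\qquad g(uv^-)=\sum_{j\le m}\bigl(\alpha c^j_{uv}-w^j(uv^-)\bigr).$$
A separated pair is never seen again, so each pair is counted once for each level. The total gain is therefore $\alpha$ times the LP value, minus the cost.

Condition (i) holds term by term, as in Theorem 2.2, because $uv^-\in A^m$ implies $x^j(uv^-)\ge\frac12$ for all $j\le m$.

To check (2), take a conflict $\{uv^+,vk^+,ku^-\}\subseteq A^m$. As in Theorem 2.2, its three budgets at level $m$ sum to at least $\sum y_i\ge1$. Thus level $m$ contributes at least $\alpha-3=M-1$. Each level $j<m$ contributes
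$$\alpha(c^j_{uv}+c^j_{vk})-w^j(uv^-)-w^j(vk^-)\ \ge\ -1.$$
This bound is clear unless both weights are 1, and in that case it follows from
$$c^j_{uv}+c^j_{vk}=x^j(uv^-)+x^j(vk^-)\ \ge\ x^j(ku^-)\ \ge\ x^m(ku^-)\ \ge\ \tfrac12.$$
There are at most $M-1$ lower levels, so (2) holds.

Finally, by Lemma 3.1 every adopted literal respects the requirements of its level. A separation adopted at level $m$ is also allowed below $m$, since a join required at a lower level would be required at level $m$ too. □

## References

[1] Florian Adriaens, *CKR partitions and lower bounds for constrained correlation clustering and variants*, arXiv:2608.08291, 2026.

[2] Nir Ailon, *Aggregation of partial rankings, p-ratings and top-m lists*, Algorithmica **57** (2010), no. 2, 284–300. Preliminary version in SODA 2007.

[3] Nir Ailon and Moses Charikar, *Fitting tree metrics: Hierarchical clustering and phylogeny*, FOCS 2005, pp. 73–82.

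[4] Nir Ailon, Moses Charikar, and Alantha Newman, *Aggregating inconsistent information: Ranking and clustering*, J. ACM **55** (2008), no. 5, article 23. Preliminary version in STOC 2005.

[5] Nir Ailon, Moses Charikar, and Alantha Newman, *Proofs of conjectures in "Aggregating inconsistent information: Ranking and clustering"*, technical report, Princeton University, 2005.

[6] Sina Azizeddin, Evangelos Kipouridis, and Nithin Varma, *Constrained correlation clustering: Towards optimality*, arXiv:2608.05700, 2026.

[7] Yixin Cao and Ying Xu, *Optimal approximation for constrained correlation clustering via Repulsion*, arXiv:2611.04784, 2026.

[8] Shuchi Chawla, Konstantin Makarychev, Tselil Schramm, and Grigory Yaroslavtsev, *Near optimal LP rounding algorithm for correlation clustering on complete and complete k-partite graphs*, STOC 2015; arXiv:1412.0681.

[9] Nick Fischer, Evangelos Kipouridis, Jonas Klausen, and Mikkel Thorup, *A faster algorithm for constrained correlation clustering*, STACS 2025; arXiv:2501.03154.

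[10] Claire Kenyon-Mathieu and Warren Schudy, *How to rank with few errors*, STOC 2007, pp. 95–103.

[11] Nate Veldt, *A simple and fast (3+ε)-approximation for constrained correlation clustering*, SOSA 2026, pp. 492–511; arXiv:2511.02705.

[12] Anke van Zuylen and David P. Williamson, *Deterministic pivoting algorithms for constrained ranking and clustering problems*, Math. Oper. Res. **34** (2009), no. 3, 594–620. Statement numbers refer to the authors' manuscript.
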